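# Sharp Rates for Multicategory ψ-Learning With a Fixed Gaussian Kernel, Uniform Inputs, and Bounded Noise

Claude

*Autonomous unpublished manuscript*

Liu and Shen obtained the regret bound $k\{\log(n/k)\}^{d+1}/n$ in an example of $k$-class ψ-learning with a fixed Gaussian kernel, and conjectured that it is nearly optimal. We determine how far it can be improved for uniform inputs on $[0,1]^d$ and bounded noise. Put $\rho_n=(\log n)^{d+1}/\{n(\log\log n)^d\}$. When the Bayes rule can be approximated within a sufficiently large polynomial norm budget and $k\le n^\kappa$, $\kappa<1$, the minimax regret has exact order $k\rho_n$. For fixed $k\ge3$ parallel stripes in dimension $d\ge3$, we find the exact order of the excess ψ-risk over a polynomial range of tuning parameters. Its minimum is $\rho_n$, and the same holds for the regret if the stripes' noise levels are not all equal. In contrast, under a margin condition, ψ-learning attains $(\log n)^d/n$ when every two classes are adjacent, as in any binary problem with two nontrivial Bayes regions.

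KEY WORDS: Bounded noise; Gaussian kernel; Metric entropy; Minimax lower bound; Weierstrass division.

## 1. INTRODUCTION

Estimating a decision boundary can be much easier than estimating conditional probabilities. The ψ-learning method of Shen, Tseng, Zhang, and Wong (2003) exploits this through a bounded nonconvex loss, and Liu and Shen (2006) extended it to $k$ classes. In their nonlinear example, the classes occupy parallel stripes and the kernel is Gaussian with fixed bandwidth. They bounded the excess ψ-risk, and hence the regret, by $O(k\{\log(n/k)\}^{d+1}/n)$. Citing the binary lower bound $n^{-1}$ (cf. Tsybakov 2004), they conjectured near-optimality and left a multicategory lower bound open.

Later work does not decide the power of the logarithm. Shen and Wang (2007) gave upper bounds for general multicategory losses, and Steinwart and Scovel (2007) treated binary support vector machines with shrinking bandwidths. Kühn (2011) found the exact order of the metric entropy of the Gaussian kernel space; see also Steinwart and Fischer (2021). His result saves a factor $(\log\log n)^d$ in the upper bound. It gives no lower bound for classification, because different functions can induce the same partition.

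Massart and Nédélec (2006) and Zhivotovskiy and Hanneke (2018) showed that bounded noise can force a logarithmic factor for VC classes, under least favorable input distributions. Li, Han, Jiang, and Gao (2026) obtained multicategory minimax rates in terms of combinatorial dimensions, up to logarithms. In the present problem, the input distribution is fixed and the logarithms are what is in question.

This article treats the Gaussian part of the conjecture, always with uniform inputs and bounded noise. Write
$$\rho_n=\frac{(\log n)^{d+1}}{n(\log\log n)^d}.$$
First, we show that $k\rho_n$ is the exact minimax rate when the Bayes rule can be approximated within a sufficiently large polynomial norm budget and $k\le n^\kappa$, $\kappa<1$. In this sense the conjecture is true, and the factor $(\log\log n)^d$ is all that can be saved.

Second, for fixed stripes with $k,d\ge3$, no tuning in a polynomial range brings the excess ψ-risk of ψ-learning below order $\rho_n$. The same is true of its regret when the noise levels are not all equal.

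Third, this obstruction is a multicategory phenomenon. It arises because the first and third stripes share no boundary. If every two classes are adjacent and a margin condition holds, ψ-learning attains $(\log n)^d/n$. Finally, for fixed $k$ and $d\ge2$, the minimax exponent of $\log n$ is $d$ over a large fixed ball of pairwise separated decision functions. When $k,d\ge3$, ψ-learning is suboptimal on that class throughout the same tuning range.

Section 2 describes the method and the ideas behind the results. Section 3 states the theorems and applies them to two examples, and Section 4 discusses what remains open. Proofs and lemmas are in the Appendix.

## 2. METHODOLOGY

### 2.1 Gaussian Kernel ψ-Learning

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)\in S\times\{1,\ldots,k\}$, where $S=[0,1]^d$ carries Lebesgue measure $\mu$. Write $P_j(x)=P(Y=j\mid X=x)$, $y^*(x)=\operatorname{argmax}_jP_j(x)$, and $S_j=\{y^*=j\}$.

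Let $H$ be the reproducing kernel Hilbert space of $\exp(-\|x-x'\|^2/\sigma^2)$. Both $d$ and $\sigma$ are fixed. Let $\mathcal F$ consist of the vectors $f=(f_1,\ldots,f_k)$ with $f_j=h_j+b_j$, $h_j\in H$, $b_j\in\mathbb R$. Define
$$J(f)=\tfrac12\sum_j\|h_j\|_H^2,\qquad u_f(x,y)=f_y(x)-\max_{l\ne y}f_l(x).$$
We use the loss that Liu and Shen implemented, $\psi=2(1-\chi)$ with $\chi(u)=\min\{\max(u,0),1\}$. For $C>0$, let $\hat f_C$ be any global minimizer over $\mathcal F$ of
$$J(f)+C\sum_{i=1}^n\psi\{u_f(X_i,Y_i)\}.\tag{1}$$
Centering $f$ preserves its margins and does not increase $J$. By the representer theorem, every solution of their sum-to-zero formulation therefore minimizes (1).

The regret of a classifier $\phi$ is $e(\phi)=P\{Y\ne\phi(X)\}-P\{Y\ne y^*(X)\}$. We write $e(f)$ for the regret of $\operatorname{argmax}_jf_j$, with ties broken arbitrarily. The excess ψ-risk is
$$e_\psi(f)=P\{Y=y^*(X)\}-E\chi\{u_f(X,Y)\}\ \ge\ e(f).$$

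### 2.2 Motivation

The following account is informal. A norm budget of $n^\epsilon$ accommodates Gaussian-weighted polynomials of degree proportional to $D=\log n/\log\log n$. We show that such a function can have about $D^d$ tiny islands of positivity, each placed independently at one of polynomially many sites. Among that many sites, label noise can imitate an island of volume $(\log n)/n$. Multiplying the number of islands by their volume gives $\rho_n$. Hiding a sparse set among many sites is an idea of Massart and Nédélec (2006); the task here is to realize it in $H$ under uniform inputs.

Now suppose that classes $j$ and $l$ are adjacent. A small ψ-risk forces $f_j-f_l$ to be steep. With suitable tuning, its slope is comparable to its norm. We show that its level sets then have the entropy of analytic functions of only $d-1$ variables, which saves a logarithm. For nonadjacent classes, nothing forces $f_j-f_l$ to be steep, and the minimizer can use it to fit noise.

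## 3. STATISTICAL LEARNING THEORY

Below, $c$ and $K$ are positive constants that do not depend on $n$ and may change between occurrences. Infima over $\hat\phi$ range over all classification procedures.

### 3.1 The Exact Rate

*Assumption A* (Bounded noise). $X$ is uniform on $S$. For a fixed $\eta\in(0,1)$, $P_{y^*(x)}(x)-P_j(x)\ge\eta$ for all $x$ and all $j\ne y^*(x)$.

*Assumption B* (Approximation). Some $f_0\in\mathcal F$ satisfies $J(f_0)\le kn^a$ and $e_\psi(f_0)\le k/n$.

These specialize the boundary assumption of Liu and Shen (with $\alpha=\infty$) and their approximation assumption. Let $\mathcal P_n(a)$ be the set of distributions satisfying both.

**Theorem 1.** Fix $d\ge1$, $a>4/d$, and $\kappa\in(0,1)$, and take $C=n^a$. For all large $n$ and all $2\le k\le n^\kappa$,
$$c\,k\rho_n\le\inf_{\hat\phi}\sup_{\mathcal P_n(a)}Ee(\hat\phi)\le\sup_{\mathcal P_n(a)}Ee_\psi(\hat f_C)\le Kk\rho_n,$$
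where $c$ and $K$ do not depend on $k$.

The upper bound is a routine consequence of Kühn's estimate; the lower bound is the contribution. Its least favorable distributions vary with $n$. The next result concerns a single distribution.

Fix $p_1,\ldots,p_k\in(1/k,1)$. In the *stripe model*, $X$ is uniform and $S_j=\{j-1\le kx_1<j\}$. On $S_j$, $P_j=p_j$ and $P_l=(1-p_j)/(k-1)$ for $l\ne j$.

**Theorem 2.** Fix a stripe model with $k\ge3$ and $d\ge3$, and fix $A\ge2$. There are $c,K>0$ such that, with probability tending to 1, the following hold simultaneously for all $C\in[K/n,n^A]$.

(a) The excess ψ-risk satisfies
$$c\{(nC)^{-1/3}+\rho_n\}\le e_\psi(\hat f_C)\le K\{(nC)^{-1/3}+\rho_n\}.\tag{2}$$

(b) If the $p_j$ are not all equal, then $e(\hat f_C)$ also satisfies (2).

(c) If the $p_j$ are all equal, then $e(\hat f_C)$ satisfies (2) provided that $C\ge Kn^{-1}\rho_n^{-3}$.

Because the bounds are simultaneous, they cover every data-driven choice of $C$ in the stated ranges.

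### 3.2 When a Logarithm Can Be Saved

Call classes $j\ne l$ *adjacent* if there is $c>0$ such that, for every $t\in(0,1]$, some $v$ with $\|v\|\le t$ satisfies
$$\mu\{x\in S_j:x+v\in S_l\}\ge ct.$$
Regions that share a piece of smooth boundary are adjacent. When $k=2$, adjacency is automatic if both regions have positive measure. Indeed, some $v_0$ gives a positive measure $c_0$, and dividing the segment from $x$ to $x+v_0$ into $m$ steps shows that $v_0/m$ gives at least $c_0/m$.

*Assumption C* (Margin). A fixed $f^*\in\mathcal F$ satisfies $e_\psi(sf^*)\le K/s$ for all $s\ge1$.

Liu and Shen used this property in their example.

**Theorem 3.** Fix $d\ge1$, $k\ge2$, and a distribution satisfying Assumptions A and C in which every two classes are adjacent. With $C=n^2(\log n)^{-3d}$,
$$e(\hat f_C)\le e_\psi(\hat f_C)=O_p\{(\log n)^d/n\}.$$

Steepness can also be imposed as a constraint. Let
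$$\mathcal E(T)=\Big\{f\in\mathcal F:J(f)\le T,\ \sup_S\|\nabla(f_j-f_l)\|\ge1\text{ for all }j\ne l\Big\}.$$
Let $\mathcal Q(T)$ consist of the distributions satisfying Assumption A for which $y^*=\operatorname{argmax}_jf_j$ almost everywhere, for some $f\in\mathcal E(T)$.

**Theorem 4.** Fix $d\ge2$, $k\ge2$, and a sufficiently large $T$. For all large $n$,
$$\frac{c(\log n)^d}{n(\log\log n)^{d-1}}\le\inf_{\hat\phi}\sup_{\mathcal Q(T)}Ee(\hat\phi)\le\frac{K(\log n)^d}{n}.$$
The upper bound is attained by minimizing $\sum_i\psi\{u_f(X_i,Y_i)\}$, to within 1, over $f\in s\mathcal E(T)$, where $s$ is a suitable fixed power of $n$.

**Corollary 1.** Fix $k,d\ge3$, $A\ge2$, and a sufficiently large $T$. For one fixed distribution in $\mathcal Q(T)$, with probability tending to 1, $\inf_{K/n\le C\le n^A}e(\hat f_C)$ exceeds the minimax regret over $\mathcal Q(T)$ by a factor of at least $c\log n/(\log\log n)^d$.

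### 3.3 Illustrative Examples

*Example 1* (Equal stripes). The distribution of Liu and Shen is the stripe model with $p_j=(k-1)/k$. Fix $k,d\ge3$. Their tuning amounts to $C\asymp n^2(\log n)^{-3(d+1)}$. By (2), their bound $(\log n)^{d+1}/n$ is then the exact order of $e_\psi$. Multiplying $C$ by a large multiple of $(\log\log n)^{3d}$ makes both $e_\psi$ and $e$ of exact order $\rho_n$. No tuning in the range of Theorem 2 improves the order of $e_\psi$ further.

*Example 2* (Sectors versus stripes). Let $k=3$ and $d\ge3$. Divide $S$ into three $120^\circ$ sectors about its center, using the first two coordinates, and give them unequal $p_j$. Every two classes are adjacent. Assumption C holds, with $f_j^*$ equal to $\exp(-\|x\|^2/\sigma^2)$ times an affine function. The regret is therefore $O_p\{(\log n)^d/n\}$ by Theorem 3. If the same classes, with the same $p_j$, are arranged in stripes, the best order over the range of Theorem 2 is $\rho_n$.

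## 4. DISCUSSION

The conjecture of Liu and Shen did not specify a class of distributions, and the answer depends on that choice. With the polynomial norm budget of Theorem 1, their exponent $d+1$ is optimal. On the fixed class of Theorem 4 the optimal exponent is $d$, but the usual penalty can miss it when two classes are not adjacent.

Several questions remain. For exactly equal noise levels and $C<Kn^{-1}\rho_n^{-3}$, we determine $e_\psi$ but not $e$. Theorem 2 does not cover $d\le2$, and Theorem 4 leaves a factor $(\log\log n)^{d-1}$. Our statements about ψ-learning concern global minimizers of (1), and need not apply to the output of a local algorithm.

## APPENDIX: PROOFS

### Notation and Preliminary Facts

Put $L=\log n$, $D=L/\log L$, and $N=LD^d=n\rho_n$. Write $\mathbb Sg=\sum_ig(X_i,Y_i)$ and $\mu(g)=\int g\,d\mu$. We take $n$ large and abbreviate "with probability tending to 1" to "whp." Lemmas 1–4 appear at the end and do not depend on the theorems.

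Define
$$\xi_f(x,y)=1\{y=y^*(x)\}-\chi\{u_f(x,y)\},\qquad\zeta_f(x)=\chi\{-u_f(x,y^*(x))\}.$$
Then $E\xi_f=e_\psi(f)$ and $|\xi_f|\le1$. Also, $\xi_f=0$ wherever $u_f(x,y^*(x))\ge1$. At most one label has positive margin at any $x$. Conditioning on $X$ therefore gives
$$E\xi_f^2\le E\big[1-\chi\{u_f(X,y^*(X))\}\big]\le e_\psi(f)/\eta.\tag{A.1}$$
Because $u_f(x,y)\le-u_f(x,y^*(x))$ for $y\ne y^*(x)$, and $\zeta_f>0$ only at misclassified points,
$$\xi_f\ge-\zeta_f,\qquad\mu(\zeta_f)\le e(f)/\eta.\tag{A.2}$$

If $j$ and $l$ are adjacent and $G=\sup_S\|\nabla(f_j-f_l)\|$, then
$$e_\psi(f)\ge c\min(1,1/G).\tag{A.3}$$
To see this, take $t=\min\{1,1/(2G)\}$ in the definition of adjacency. If $x\in S_j$ and $x+v\in S_l$, one of these two points has Bayes-label margin below $1/2$. The set of such points thus has measure at least $ct/2$, and (A.1) applies.

We use two published facts about $H$.

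- The functions $\{(2/\sigma^2)^{|\beta|}/\beta!\}^{1/2}x^\beta e^{-\|x\|^2/\sigma^2}$ form an orthonormal basis (Steinwart and Christmann 2008, theorem 4.42).
- For small $\epsilon$, the unit ball has a sup-norm $\epsilon$-net on $S$ of log-cardinality at most $K\{\log(1/\epsilon)\}^{d+1}/\{\log\log(1/\epsilon)\}^d$ (Kühn 2011).

Put $w(x)=\exp\{(d-\|x\|^2)/\sigma^2\}$, so that $w\ge1$ on $S$. Let $\|p\|_1$ be the sum of the absolute coefficients of a polynomial or power series. The basis gives
$$\|wp\|_H\le(Km)^{m/2}\|p\|_1\quad\text{if }\deg p\le m,\ m\ge1.\tag{A.4}$$
By Cauchy–Schwarz, it also shows that $h\in H$ extends to an entire function with $|h(z)|\le\|h\|_H\exp(2\|\operatorname{Im}z\|^2/\sigma^2)$. Cauchy's inequality then yields
$$|\partial^\beta h(x)|/\beta!\le\|h\|_H\,e^{2d\varrho^2/\sigma^2}\varrho^{-|\beta|},\qquad x\in\mathbb R^d,\ \varrho>0.\tag{A.5}$$

Let $\mathcal F_n=\{f:\max_j\|h_j\|_H\le n^B\}$, with $B$ a sufficiently large constant. Comparison with $f=0$ gives $J(\hat f_C)\le2Cn$, so $\mathcal F_n$ contains all minimizers considered. Define
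$$Q_C(f)=\frac{J(f)}{2C}+\mathbb S\xi_f,\qquad V(\mathcal G)=\sup_{f\in\mathcal G}\Big\{\frac n2e_\psi(f)-\mathbb S\xi_f\Big\}.$$
Since $\hat f_C$ minimizes $Q_C$, whenever $\hat f_C\in\mathcal G$ we have
$$\frac{J(\hat f_C)}{2C}+\frac n2e_\psi(\hat f_C)\le Q_C(f)+V(\mathcal G)\quad\text{for every }f\in\mathcal F.\tag{A.6}$$

### Proof of Theorem 1

For the upper bound, $EQ_C(f_0)\le3k/2$, and $EV(\mathcal F_n)\le KkN$ by Lemma 1(a). Apply (A.6).

For the lower bound, choose $\epsilon>0$ with $d\epsilon<(1-\kappa)/2$ and $4/d+3\epsilon<a$. Take the cubes $U_1,\ldots,U_I$ of Lemma 2, and put $m=\lceil n^{(1-\kappa)/2}\rceil$. Choose $r$ so that a ball of radius $r/2$ has volume $\nu=cL/n$, with $c$ small enough for (A.13).

Each $U_i$ contains at least $cn^{1-d\epsilon}/L\ge km$ disjoint balls of radius $3r$. Assign $m$ of them to each class $j\ge2$. A parameter $\theta$ selects one assigned ball for each pair $(i,j)$.

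Let $W_j$ be the polynomial of Lemma 2 for the centers selected for class $j$. The set $\{W_j<3r^2\}$ lies in the selected balls and has measure at most $KN/n$. Averaging over $\tau\in[r^2,2r^2]$ gives a value $\tau_j$ in that interval with
$$\mu\{|W_j-\tau_j|<r^2/N^2\}\le2N^{-2}KN/n\le1/n.$$
Let $y_\theta=j$ on $\{W_j<\tau_j\}$, and $y_\theta=1$ elsewhere. Each set $\{W_j<\tau_j\}$ contains the balls of radius $r/2$ about its centers, and these sets are disjoint. Lemma 3, with $(k-1)I$ groups of sites, supplies distributions $P_\theta$ on which every procedure has worst-case regret at least $\eta(k-1)I\nu/2\ge ck\rho_n$.

It remains to check Assumption B. Take $f_1=0$ and $f_j=N^2r^{-2}w(\tau_j-W_j)$ for $j\ge2$. The Bayes label has margin at least 1 wherever $|f_j|\ge1$ for all $j\ge2$. Hence $e_\psi(f)\le k/n$. Also, $J(f)\le KkN^4r^{-4}n^{2\epsilon}\le kn^a$. ∎

### Proof of Theorem 2

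The stripe model satisfies Assumption A for some $\eta$. Let $R\ge1$ be the power of 2 with $R\le(nC)^{1/3}<2R$, and put $M=n/R$. Then $M/8<R^2/C\le M$. Write $\hat f=\hat f_C$. None of the high-probability events below depends on $C$.

Put $t=kx_1$, $\delta(x)=\min_{1\le i<k}|t-i|$, and $\omega_j=w\sum_{i=1}^{j-1}(t-i)$. Then $\omega\in\mathcal F$ and
$$\omega_j(x)-\omega_l(x)\ge k\operatorname{dist}(x,S_l)\ge\delta(x),\qquad x\in S_j,\ l\ne j.\tag{A.7}$$

*Step 1: The upper bound.* Apply Chebyshev's inequality at $u=2^iL/n$, $i\ge0$, and use monotonicity. This shows that whp $\#\{i:\delta(X_i)<u\}\le K(nu+L)$ for all $u>0$. Hence $Q_C(R\omega)\le K(M+L)$. By (A.6) and Lemma 1(a), whp
$$\frac{J(\hat f)}{2C}+\frac n2e_\psi(\hat f)\le K(M+N).\tag{A.8}$$
This proves all the upper bounds.

*Step 2: For some $c_0>0$, $e(\hat f)\ge c\rho_n$ whenever $M\le c_0N$.* Apply Lemma 2 with $\epsilon=1/(10d)$ and a cube $U\subset\{t\le1/2\}$. Choose $r$ so that a ball of radius $3r$ has volume $L/(4n)$. Each $U_i$ contains at least $n^{1/2}$ disjoint such balls.

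Call a ball *good* if it contains no observation with label 1, and its concentric ball of radius $r/2$ contains at least half the expected number of observations with label 3. That expected number is a positive constant times $L$.

If the sample size is Poisson with mean $n$, the balls are good independently, each with probability at least $n^{-1/4}/2$. Conditioning on the sample size being $n$ multiplies probabilities by at most $K\sqrt n$. Thus some $U_i$ lacks a good ball with probability at most $K\sqrt n\,I\exp(-n^{1/4}/2)\to0$.

Select a good ball in each $U_i$, and let $W$ be the polynomial for their centers. The inner balls together contain at least $c_1N$ observations with label 3, for a constant $c_1>0$.

Define a decision vector that does not distinguish classes 1 and 3:
$$\pi_1=\pi_3=0,\qquad\pi_2=w\,(t-1)(2-t),\qquad\pi_j=\omega_j-\omega_3\quad(j\ge4).$$
On $S_j$ we have $\pi_j-\pi_l\ge\delta/2$ for every $l\ne j$, unless $\{j,l\}=\{1,3\}$. This is checked in three cases.

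- On $S_1$, $\pi_l\le t-1$ for $l\notin\{1,3\}$.
- On $S_2$, $\pi_2\ge\delta/2$ and the other coordinates are nonpositive.
- On $S_j$ with $j\ge3$, use (A.7), $\pi_j\ge0$, and $\pi_2\le2-t$.

Now put
$$f^\circ=s\pi+2r^{-2}(W-r^2)\,\omega,\qquad s=n/(c_2N),$$
where $c_2$ is a small constant.

Outside the selected balls, the multiplier of $\omega$ is at least 1. By (A.7), the second term then favors the Bayes label, by at least 1 for the pair $\{1,3\}$. Thus $\xi_{f^\circ}=0$ there unless $\delta<2/s$.

Inside the selected balls no observation has the Bayes label, so every observation has $\xi_{f^\circ}\le0$. On the inner balls the multiplier lies in $[-2,-1]$. There $f^\circ_3-f^\circ_1\ge1$, and $f^\circ_3-f^\circ_l\ge s/4-K\ge1$ for $l\notin\{1,3\}$. Each observation with label 3 in an inner ball therefore has $\xi_{f^\circ}=-1$.

Since $d\ge3$, we have $r^{-2}n^\epsilon=o(s)$, so $J(f^\circ)\le Ks^2$. Using $C\ge n^2/M^3$, we obtain
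$$Q_C(f^\circ)\le\frac{KM^3}{c_2^2N^2}+K(c_2N+L)-c_1N.$$
Choose first $c_2$ and then $c_0$ small. For $M\le c_0N$, this gives $\mathbb S\xi_{\hat f}\le Q_C(f^\circ)\le-c_1N/2$. By (A.2) and Lemma 1(c), whp
$$c_1N/2\le\mathbb S\zeta_{\hat f}\le c_1N/4+Kn\,e(\hat f).$$
This proves all the lower bounds for $M\le c_0N$, including (c).

*Step 3: If $M>c_0N$, then $e_\psi(\hat f)\ge c/R$.* By (A.8), $J(\hat f)\le KR^2$. By (A.5), the first and second derivatives of each $\hat f_j$ are bounded by $KR$. Apply (A.3) to classes 1 and 2. This completes (a).

*Step 4: If $M>c_0N$, $R$ exceeds a large constant, and the $p_j$ are not all equal, then $e(\hat f)\ge c/R$.* After reflecting $x_1$ and reversing the labels if necessary, some $j$ has $b=p_{j+1}-p_j>0$. We show that a very accurate boundary between $S_j$ and $S_{j+1}$ could be shifted so as to lower the objective.

Use coordinates $z=x_1-j/k$ and $x'=(x_2,\ldots,x_d)$. Let $\varepsilon_1,\varepsilon_2,\varepsilon_3\in(0,1)$ be constants chosen below. Put $\ell=3/(\varepsilon_1R)$ and $\Sigma=\{|z|\le\ell\}$, and assume that $\ell\le1/(2k)$. Define
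$$\tilde f=\hat f+\varepsilon_1R\omega,\qquad f_l^+=\tilde f_l+b\,1\{l>j\}.$$
Intercepts are not penalized, so $J(f^+)-J(\hat f)\le K\varepsilon_1R^2$. Optimality of $\hat f$ gives
$$\mathbb S(\xi_{\hat f}-\xi_{f^+})\le K\varepsilon_1M.\tag{A.9}$$
In this step, $K$ and $K_1$ do not depend on the $\varepsilon_i$.

Let $g=\hat f_{j+1}-\hat f_j$ and $\tilde g=\tilde f_{j+1}-\tilde f_j=g+\varepsilon_1Rkwz$. The function
$$x'\mapsto R^{-1}[\partial_zg(0,x')]_++\varepsilon_1k\,w|_{z=0}$$
is $K_1$-Lipschitz with values in $[\varepsilon_1,K_1]$. The class of all such functions has a finite sup-norm $\varepsilon_3$-net $\Gamma$, contained in the class and independent of $n$. Let $\gamma\in\Gamma$ be a nearest element, and put
$$\tilde\zeta=1_\Sigma\min\{1,|\tilde g-R\gamma(x')z|\}.$$

We first bound $\mu(\tilde\zeta)$. Let $\lambda(x')$ be the length of $\{z\in[-\ell,\ell]:zg(z,x')<0\}$. These points are misclassified, so $\int\lambda\le e(\hat f)/\eta$. We claim that, on $\Sigma$,
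$$\tilde\zeta\le KR\{\lambda(x')+\ell^2+\varepsilon_3\ell\}.$$
This is trivial if $\lambda\ge\ell/2$. Otherwise $g$ is nonnegative at some point, and nonpositive at some point, within any distance greater than $\lambda$ of $z=0$. Hence $|g(0,x')|\le KR\lambda$. Moreover, $g\ge0$ at some $z\in[\ell/2,\ell]$, so Taylor's formula gives $\ell[\partial_zg(0,x')]_-\le KR(\lambda+\ell^2)$. Expanding $\tilde g$ about $z=0$ proves the claim. Integration yields
$$n\mu(\tilde\zeta)\le K\varepsilon_1^{-1}n\,e(\hat f)+K\varepsilon_1^{-2}M(\ell+\varepsilon_3).\tag{A.10}$$

Next define the gain from shifting an exact boundary,
$$G(x,y)=1\{y=y^*(x)\}\big[\chi(R\gamma|z|+b\operatorname{sign}z)-\chi(R\gamma|z|)\big].$$
It vanishes outside $\Sigma$. We claim that
$$\xi_{\hat f}-\xi_{f^+}\ge G-\zeta_{\hat f}-2\tilde\zeta.\tag{A.11}$$
If $y\ne y^*(x)$, this follows from (A.2). If $y=y^*(x)$ and $u_{\hat f}(x,y)\le-1$, the left side is nonnegative and $\zeta_{\hat f}=1\ge G$.

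In the remaining case, (A.7) gives $u_{\tilde f}(x,y)\ge u_{\hat f}(x,y)$. It also gives $\tilde f_y-\tilde f_l\ge2$ whenever $\operatorname{dist}(x,S_l)\ge\ell$. Such a class $l$ affects neither $\chi(u_{\tilde f})$ nor $\chi(u_{f^+})$. Outside $\Sigma$, these two quantities are therefore equal. Inside $\Sigma$, only the pair $\{j,j+1\}$ matters, and
$$\chi(u_{f^+})-\chi(u_{\tilde f})=\chi\{\pm(\tilde g+b)\}-\chi(\pm\tilde g)\ge G-2\tilde\zeta,$$
where $\pm$ is the sign of $z$. This proves (A.11).

Direct integration over $z$ gives
$$EG=\int\frac{p_{j+1}(b-b^2/2)-p_jb}{R\gamma(x')}\,dx'\ge\frac{b^2}{2K_1R},\qquad EG^2\le2\ell.$$
Put $c_3=b^2/(16K_1)$. For fixed $R$ and $\gamma$, Chebyshev's inequality gives $P(\mathbb SG<4c_3M)\le K/(\varepsilon_1M)$. Sum over $\gamma\in\Gamma$ and over the geometric sequence of values $M>c_0N$. It follows that whp $\mathbb SG\ge4c_3M$ for all of them.

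The possible functions $\tilde\zeta$ have a sup-norm $1/n$-net of log-cardinality at most $KN$. Indeed, there are $O(L)$ choices of $(R,\gamma)$, the intercept of $\tilde g$ may be restricted to a polynomial range, and Kühn's bound covers its component in $H$. Apply Lemma 1(c), with $\varepsilon_2$, to $\tilde\zeta$ and $\zeta_{\hat f}$. Together with (A.2) and (A.9)–(A.11), this gives whp
$$4c_3M\le K\varepsilon_1M+3\varepsilon_2N+K(\varepsilon_2)\big\{\varepsilon_1^{-2}M(\ell+\varepsilon_3)+\varepsilon_1^{-1}n\,e(\hat f)\big\}.$$
Choose $\varepsilon_1$ and $\varepsilon_2$ so that each of the first two terms is at most $c_3M$, using $N<M/c_0$. Then choose $\varepsilon_3$ and the lower bound on $R$ so that the term containing $\ell+\varepsilon_3$ is at most $c_3M$. We obtain $n\,e(\hat f)\ge cM$, which proves (b). ∎

### Proof of Theorem 3

Put $M=L^d$ and $R=n/M$, so that $CM=R^2$. By Assumption C and (A.1), the mean and variance of $\mathbb S\xi_{Rf^*}$ are $O(M)$. Hence $Q_C(Rf^*)\le KM$ whp. By (A.6) and Lemma 1(a), $e_\psi(\hat f_C)\to0$ in probability.

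Write the left side of (A.6) as $MZ$, and suppose that $Z\ge1$. Then $J(\hat f_C)\le2R^2Z$ and $e_\psi(\hat f_C)\le2Z/R$. By (A.3), whp every pair of coordinates satisfies $\sup_S\|\nabla(\hat f_j-\hat f_l)\|\ge cR/Z$. In the notation of Lemma 1(b), $\hat f_C\in\mathcal F_n(KZ^{3/2})$.

Apply that lemma with $\Theta=2^i$ and $v=\Theta^{1/3}L^d$, and sum over $i\ge0$. Whp $V\{\mathcal F_n(\Theta)\}\le K\Theta^{1/3}M$ for all $\Theta\ge1$. Now (A.6) gives $Z\le K+KZ^{1/2}$, so $Z\le K$. ∎

### Proof of Theorem 4

Let $f\in\mathcal E(T)$ induce $y^*$. Take $\gamma$ from Lemma 4(b), and put $s=n^{1/\gamma}$. Then
$$e_\psi(sf)\le\sum_{j<l}\mu\{|f_j-f_l|<1/s\}\le K/n.$$
Also, $s\mathcal E(T)\subset\mathcal F_n(2\sqrt T)$ if $B$ is large. The estimator $\hat f$ therefore satisfies
$$\tfrac n2e_\psi(\hat f)\le\mathbb S\xi_{sf}+1+V\{\mathcal F_n(2\sqrt T)\}.$$
Taking expectations and using Lemma 1(b) proves the upper bound.

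For the lower bound, apply Lemma 2 in the $d-1$ variables $x'=(x_2,\ldots,x_d)$, with $\epsilon=1/(4d)$. For a center $z'$, consider the inner and outer cylinders
$$\{|x_1-\tfrac12|\le\tfrac12rn^{-\epsilon},\ \|x'-z'\|\le\tfrac12r\}\ \subset\ \{|x_1-\tfrac12|<3rn^{-\epsilon},\ \|x'-z'\|<3r\}.$$
Choose $r$ so that the inner one has volume $\nu=cL/n$, with $c$ small. Then $r\asymp(Ln^{\epsilon-1})^{1/d}$. Because $(d-1)\{(1-\epsilon)/d-\epsilon\}>1/4$, each of the $I\asymp D^{d-1}$ cubes holds the bases of $m=\lceil n^{1/4}\rceil$ disjoint outer cylinders.

Select one center in each cube, let $W(x')$ be the corresponding polynomial, and set
$$g=w\cdot\big[n^{-2\epsilon}\{r^2-W(x')\}-(x_1-\tfrac12)^2\big].$$
The set $\{g>0\}$ contains the selected inner cylinders and lies in the selected outer ones. The basis of $H$ is a tensor product, so $\|g\|_H\le K$. Moreover, $\partial_1g(0)=w(0)\ge1$.

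Take $f_1=0$, $f_2=g$, and $f_j=(j-1)g-K$ for $j\ge3$, with $K$ large. Then $f\in\mathcal E(T)$ for large $T$. Almost everywhere, its argmax is 2 on $\{g>0\}$ and 1 elsewhere. Lemma 3 gives the lower bound $cD^{d-1}L/n$. ∎

### Proof of Corollary 1

The vector $\omega$ in (A.7) has $|\partial_1(\omega_j-\omega_l)(0)|\ge1$ for $j\ne l$, so $\omega\in\mathcal E(T)$ for large $T$. A stripe model with unequal $p_j$ close enough to 1 thus belongs to $\mathcal Q(T)$. Compare Theorem 2(b) with Theorem 4. ∎

### Lemmas

**Lemma 1** (Deviations). Let Assumption A hold, and let $v\ge0$.

(a) $P\{V(\mathcal F_n)>KkN+v\}\le e^{-\eta v/2}$, with $K$ independent of $k$.

(b) Fix $k$. For $\Theta\ge1$, let $\mathcal F_n(\Theta)$ consist of those $f\in\mathcal F_n$ with $0<\|h_j-h_l\|_H\le\Theta\sup_S\|\nabla(f_j-f_l)\|$ for all $j\ne l$. Then, with $K$ independent of $\Theta$,
$$P\big[V\{\mathcal F_n(\Theta)\}>K\Theta^{1/3}L^d+v\big]\le e^{-\eta v/2}.$$

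(c) Suppose that a class of functions $\zeta:S\to[0,1]$ has a sup-norm $1/n$-net of log-cardinality at most $K_0N$. For each fixed $\varepsilon>0$, whp all its members satisfy $\mathbb S\zeta\le\varepsilon N+K(\varepsilon)n\mu(\zeta)$, where $K(\varepsilon)$ depends only on $\varepsilon$ and $K_0$. For fixed $k$, this applies to $\{\zeta_f:f\in\mathcal F_n\}$.

*Proof.* Suppose that $|\xi|\le1$ and $E\xi^2\le E\xi/\eta$. The inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$ gives $Ee^{-\eta\xi/2}\le\exp(-\eta E\xi/4)$. Hence
$$P\{\tfrac n2E\xi-\mathbb S\xi>v\}\le e^{-\eta v/2}.\tag{A.12}$$

(a) Normalize so that $\max_jb_j=0$, and replace each $b_j$ by $\max(b_j,-2n^B-1)$. An altered coordinate lies at least 1 below the maximum both before and after, so $\xi_f$ and $\zeta_f$ are unchanged. Kühn's bound now gives $1/n$-nets for $\{\xi_f\}$ and $\{\zeta_f\}$ of log-cardinality at most $KkN$. Apply (A.1), (A.12), and a union bound.

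(b) Write $\xi_f=\int_0^1\xi_{f,t}\,dt$, where $\xi_{f,t}=1\{y=y^*(x)\}-1\{u_f(x,y)>t\}$. For $t\ge1/n$, Lemma 4(a) gives sets $B_{jl}\in\mathcal B$ with
$$\{f_j-f_l>t\}\subset B_{jl}\subset\{f_j-f_l>t-1/n\}.$$
The sets $A_j=\bigcap_{l\ne j}B_{jl}$ are disjoint. The function $\xi=1\{y=y^*(x)\}-1\{x\in A_y\}$ therefore satisfies $E\xi^2\le E\xi/\eta$, as in (A.1). It also satisfies $\xi_{f,t}\ge\xi\ge\xi_{f,t-1/n}$.

There are at most $|\mathcal B|^{k^2}$ such functions. By (A.12), with probability at least $1-e^{-\eta v/2}$,
$$\mathbb S\xi_{f,t}\ge\tfrac n2E\xi_{f,t-1/n}-v-2k^2\eta^{-1}\log|\mathcal B|$$
for all $f$ and $t$. Integrate over $t\in[1/n,1]$. The omitted intervals contribute at most $3/2$.

(c) For $s>0$, $Ee^{s\zeta}\le\exp\{e^s\mu(\zeta)\}$. Hence
$$P\{\mathbb S\zeta>s^{-1}e^sn\mu(\zeta)+\varepsilon N/2\}\le e^{-s\varepsilon N/2}.$$
Take $s=2(K_0+1)/\varepsilon$ and a union bound over the net. Passing from the net to the class costs $O(1)=o(N)$. ∎

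**Lemma 2** (Islands). Fix $\epsilon>0$ and a cube $U\subset S$. For large $n$, there are $I\asymp D^d$ disjoint cubes $U_i\subset U$ of side $n^{-\epsilon}$ with the following property. Given any $z_i\in U_i$, put $\Delta(x)=\min_i\|x-z_i\|$. There is a polynomial $W\ge0$ with $\|wW\|_H+\|x_1wW\|_H\le n^\epsilon$ such that, on $S$ and for every $r\le n^{-\epsilon}/3$,
$$W\le r^2/2\ \text{ where }\Delta\le r/2,\qquad W\ge4r^2\ \text{ where }\Delta\ge3r.$$

*Proof.* Put $q=\lfloor c_*D\rfloor$ and $I=q^d$. Center the $U_i$ on a regular grid in the interior of $U$, with spacing of order $1/q$.

Call a quantity *moderate* if it is at most $q^{Kq}$, where $K$ depends only on $d$, $\sigma$, and $U$. Since $q^{Kq}\le n^{Kc_*}$, we can choose $c_*$ so that all the moderate bounds below are at most $n^{\epsilon/10}$. A polynomial of degree $O(q)$ with moderate $\|\cdot\|_1$ has a moderate gradient on $S$. By (A.4), its product with $w$ has a moderate norm.

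The tensor Lagrange polynomials of the grid are products of $d(q-1)$ linear factors, each with $\|\cdot\|_1\le Kq$. Their matrix of values at the $z_i$ therefore differs from the identity by $O(n^{-9\epsilon/10})$ in each entry. Since $I\le L^d$, this matrix has an inverse with entries bounded by 2.

Consequently, their span contains polynomials $\varphi_i$ with moderate $\|\cdot\|_1$ and $\varphi_i(z_{i'})=1\{i=i'\}$. The span contains the constants, so uniqueness of interpolation gives $\sum_i\varphi_i=1$. Define
$$W(x)=\sum_{i=1}^I\varphi_i(x)^4\|x-z_i\|^2.$$
The norm bound follows from (A.4).

If $\Delta(x)=\|x-z_i\|\le n^{-\epsilon/2}$, then $|\varphi_{i'}(x)-1\{i'=i\}|\le n^{\epsilon/10}\Delta$ for all $i'$. Hence $W=\{1+o(1)\}\Delta^2$ uniformly on this set. Elsewhere, $\sum_i\varphi_i^4\ge I^{-3}$ gives $W\ge I^{-3}n^{-\epsilon}\ge n^{-2\epsilon}\ge4r^2$. ∎

**Lemma 3** (Hidden sites). Let $m\ge16$. For $i\le I$ and $s\le m$, let $B_{is}\subset B_{is}^+\subset S$ have measures $\nu$ and $6^d\nu$, with the $B^+_{is}$ pairwise disjoint. Fix labels $j(i)\ne1$. For $\theta\in\{1,\ldots,m\}^I$, let $y_\theta$ equal $j(i)$ on a set between $B_{i\theta_i}$ and $B^+_{i\theta_i}$ for each $i$, and equal 1 elsewhere.

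Under $P_\theta$, let $X$ be uniform. On $\bigcup_sB_{is}^+$, let $Y\in\{1,j(i)\}$ equal $y_\theta(X)$ with probability $(1+\eta)/2$. Elsewhere let $Y=1$. Then Assumption A holds with $y^*=y_\theta$. If
$$6^dn\nu\,\eta\log\frac{1+\eta}{1-\eta}\le\frac14\log m,\tag{A.13}$$
then every procedure has $\max_\theta E_\theta e(\hat\phi)\ge\eta I\nu/2$.

*Proof.* Let $\theta$ be uniform, and let $P_0$ be the analogous distribution with Bayes label 1 everywhere. The mutual information between $\theta$ and the sample is at most $\max_\theta\mathrm{KL}(P_\theta^n,P_0^n)\le(I\log m)/4$. The coordinates $\theta_i$ are independent, so their individual mutual informations sum to at most the same amount. Fano's inequality then gives $\sum_iP(\hat\theta_i\ne\theta_i)\ge I/2$ for any estimator $\hat\theta$.

Let $\hat\theta_i$ maximize $\mu[B_{is}\cap\{\hat\phi=j(i)\}]$ over $s$. If $\hat\theta_i\ne\theta_i$, then $\hat\phi\ne y_\theta$ on a subset of $B_{i\theta_i}\cup B_{i\hat\theta_i}$ of measure at least $\nu$. Each such $i$ contributes at least $\eta\nu$ to the regret. ∎

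The last lemma combines two known devices. One is the selection of a dominant monomial, familiar from maximal-term and tropical methods (cf. Ergür, Paouris, and Rojas 2020). The other is the Banach algebra proof of Weierstrass division, in the multivariate form associated with Grauert and Hironaka. Binyamini and Novikov (2017) made a related quantitative use of Weierstrass theory to reduce dimension.

**Lemma 4** (Level sets). Let $g=h+b$, with $h\in H$ and $b\in\mathbb R$.

(a) For $\Theta\ge1$, there is a family $\mathcal B$ of subsets of $S$ with $\log|\mathcal B|\le K\Theta^{1/3}L^d$ and the following property. If $0<\|h\|_H\le\min(2n^B,\Theta\sup_S\|\nabla h\|)$, then some member of $\mathcal B$ contains $\{g>1/(2n)\}$ and is contained in $\{g>-1/(2n)\}$.

(b) If $\|h\|_H\le2\sqrt T$ and $\sup_S\|\nabla h\|\ge1$, then $\mu\{|g|\le t\}\le Kt^\gamma$ for all $t>0$. Here $K,\gamma>0$ depend only on $d$, $\sigma$, and $T$.

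*Proof.* (a) If $|b|>2n^B+1$, use $\emptyset$ or $S$. Otherwise fix $x\in S$, and let $a_\beta$ be the Taylor coefficients of $g$ at $x$. Put $c_\beta=2^{|\beta|}|a_\beta|$ and $\bar c=\max_\beta c_\beta$. By (A.5), $\bar c\le Kn^B$.

Every point of $S$ is within sup-distance 1 of $x$. Differentiating the series gives
$$\max_{\beta\ne0}c_\beta\ge c\sup_S\|\nabla h\|\ge c\|h\|_H/\Theta.\tag{A.14}$$
Fix $\varrho>2$. By (A.5), both this maximum and $\bar c$ are attained at degrees at most
$$m=\big\lceil\log\Theta/\log(\varrho/2)+K(\varrho)\big\rceil.$$

*A dominant monomial.* Choose an integer $\ell=\ell(d)$ with $\sum_{\beta\in\mathbb Z^d\setminus\{0\}}e^{-\ell\|\beta\|_\infty}\le1/4$. Put $\Lambda=(4dm+2)\ell$ and
$$\Phi(s)=\max_\beta\{\log(c_\beta/\bar c)-\beta\cdot s\},\qquad s\in[\Lambda,2\Lambda]^d.$$
We have $\Phi\ge-2m\Lambda$, whereas the term indexed by $\beta$ is at most $-|\beta|\Lambda$. Every maximizer therefore has $|\beta|\le2m$. Along a coordinate line, $\Phi$ is convex and piecewise linear with integer slopes in $[-2m,0]$, so it has at most $2m$ breakpoints.

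Consider the integer points of $[\Lambda+\ell,2\Lambda-\ell]^d$. Each coordinate line through them contains $4dm\ell+1$ such points, of which at most $4m\ell$ lie at distance less than $\ell$ from a breakpoint. By a union bound over the $d$ directions, there is an integer point $s$ such that $\Phi$ is affine on every segment $s+[-\ell,\ell]e_i$.

Let $\alpha$ be a maximizer at $s$. Its term lies below $\Phi$ and touches $\Phi$ at the midpoint of each segment, so it equals $\Phi$ on all of them. Comparing terms at the endpoints gives
$$c_\beta e^{-\beta\cdot s}\le c_\alpha e^{-\alpha\cdot s}e^{-\ell\|\beta-\alpha\|_\infty}\quad\text{for all }\beta.$$
Parametrize points near $x$ as $(x_i+2e^{-s_i}z_i)_{i\le d}$. In these coordinates,
$$g=a\{z^\alpha+v(z)\},\qquad\|v\|_1\le1/4,\quad0<|a|\le\bar c.$$

*Division.* Work in the Banach algebra of real power series with norm $\|\cdot\|_1$. Define the contraction $\mathcal D$ by $(\mathcal Du)_\beta=u_{\alpha+\beta}$. A Neumann series solves $q+\mathcal D(qv)=1$, with $\|q-1\|_1\le1/3$. Since $\mathcal D\{q(z^\alpha+v)\}=1$,
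$$qg=a\{z^\alpha+r(z)\}.$$
Here $r$ consists of the monomials of $qv$ that are not divisible by $z^\alpha$, so $\|r\|_1\le1/3$. On $[-1,1]^d$ we have $2/3\le q\le4/3$.

*Counting.* Truncate $r$ at degree $KL$, and round the coefficients of $a(z^\alpha+r)$ to multiples of $2^{-d}/(8n)$. The resulting polynomial $p$ satisfies $|p-qg|\le1/(4n)$ on $[-\frac12,\frac12]^d$. On that box,
$$\{g>1/(2n)\}\subset\{p>0\}\subset\{g>-1/(2n)\}.$$
A monomial $z^\beta$ not divisible by $z^\alpha$ has $\beta_i<\alpha_i$ for some $i$. Given $\alpha$, the polynomial $p$ thus has at most $1+2m(KL+1)^{d-1}$ coefficients, each with at most $n^K$ possible values. There are at most $(Km)^{2d}$ choices of $(s,\alpha)$.

In the original coordinates, the box contains the cube of half-side $e^{-2\Lambda}$ about $x$. Partition $S$ into at most $e^{2d\Lambda}$ cubes no larger than this, and apply the construction at their centers. The resulting family satisfies $\log|\mathcal B|\le Ke^{K_dm}L^d$, where $K_d$ depends only on $d$. Choosing $\log(\varrho/2)=3K_d$ proves (a).

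(b) The argument at (A.14) does not involve the intercept. With $\Theta=2\sqrt T$, it shows that every $x\in S$ has some $\beta$ with $1\le|\beta|\le m$ and $|\partial^\beta g(x)|\ge c$. By (A.5), this derivative keeps its sign and stays above $c/2$ in absolute value on a cube of fixed size about $x$.

Carbery, Christ, and Wright (1999) proved that, for each $\beta\ne0$, there are $K,\gamma>0$ such that every smooth $u$ with $\partial^\beta u\ge1$ on the unit cube satisfies $\mu\{|u|\le t\}\le Kt^\gamma$. Rescale this bound, and sum over a bounded number of cubes covering $S$. ∎
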